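\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}
\newcommand{\br}{{\bf r}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}

\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

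\begin{document}
\title{Accelerated Communication with $\varepsilon$-Subgradients:\\
The Minimax Error of Distributed Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines how accurately a network can minimize an average of convex functions when the agents observe only $\e$-subgradients. We show that the minimax error equals $\e$, with coefficient exactly one, plus an explicit remainder that is sharp up to absolute constants. The part of the remainder that depends on communication does not involve $\e$. For smooth objectives it decays at the accelerated rate $1/K^2$ in the number $K$ of rounds. Hence the error accumulation that is unavoidable in accelerated methods costs local computation only. The upper bound is attained by an explicit primal-dual $\e$-subgradient method that uses no function values and applies to directed and time-varying networks. The lower bound holds for all deterministic algorithms.

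\section{Introduction}

In many applications of distributed optimization, an agent obtains a subgradient by solving an inner problem. If it stops early, it gets an $\e$-subgradient. Centralized methods for such information are classical \cite{kiwiel}. Zhu and Tang \cite{zhutang} proposed a distributed primal-dual method and proved that the lower limit of its augmented Lagrangian gap is at most $\e$ per agent. Their result is asymptotic and concerns a fixed undirected graph. It leads to a basic question: how much communication does it take to approach this error level?

With exact oracles, optimal rates are known for smooth and nonsmooth objectives on fixed networks \cite{scaman17,scaman18,lanleezhou,opapc,pds} and on time-varying ones \cite{adom,kovalev24}. In the smooth case they rest on acceleration, which is fragile. Devolder, Glineur and Nesterov \cite{dgn} showed that after $k$ steps with oracle error $\e$, the gradient method has error $O(LR^2/k+\e)$ and the fast gradient method has error $O(LR^2/k^2+k\e)$. They also proved that such accumulation is unavoidable for any fast method. Accordingly, accelerated distributed designs take care to keep the errors they introduce small; see, e.g., \cite{rogozin,kluger}. The black-box conversion of Kerger et al.\ \cite{kerger}, which needs approximate function values, also adds an error linear in the number of iterations. It thus appears that a network must choose between few rounds and a low error level.

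We prove that it does not have to choose. Suppose the subgradients of each local objective vary by at most $L\|x-x'\|+M$, a minimizer lies within distance $R$, and the network has diameter at most $\tau$. After $K$ communication rounds and $Q$ computation steps, the minimax error is
\begin{align}\label{eq:intro}
\e+\Theta\Bigg(\underbrace{\frac{LR^2\tau^2}{K^2}+\frac{MR\tau}{K}}_{\text{communication}}
+\underbrace{\frac{LR^2}{Q^2}+\frac{MR}{\sqrt Q}+\min\bigg\{\frac{LR^2}{Q},\,R\sqrt{\frac{L\e}{Q}}\bigg\}}_{\text{computation}}\Bigg).
\end{align}
The leading $\e$ stands outside the $\Theta$, and no logarithms are hidden. The communication terms are the same as for exact oracles, even when the remainder is far smaller than $\e$. For example, when $M=0$ the error $2\e$ is reached in $O(\tau\sqrt{LR^2/\e})$ rounds, whereas a method that averages after every oracle call needs $\Omega(LR^2/\e)$ averagings. For gossip protocols, $\tau$ is replaced by $\sqrt\chi$ on fixed graphs and by $\chi$ on time-varying graphs, where $\chi$ is the network condition number.

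Some parts of \eqref{eq:intro} are known. The rates for $\e=0$ are those of the works above. Up to the constant in front of $\e$, the computation terms for one agent are those of the intermediate gradient methods \cite{dgn,dgn-inter,dg}. To our knowledge, the accelerated communication rate without error accumulation is new. So are its compatibility with the exact level $\e$ and with optimal computation, and the matching additive lower bound.

Two ideas give the upper bound. First, the $\e$-subgradient inequality at the minimizer has a slack that controls the error of the dual variable. This slack pays for growing step sizes, so communication can be accelerated without comparing inexact information at consecutive iterates. Second, this argument bounds only a Lagrangian gap, and the remaining disagreement between the agents would raise the coefficient of $\e$ in the bound. We remove it by shrinking the step sizes in the second half of the run while the dual variable is anchored at its first-half average.

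Other ingredients are borrowed. The local loop follows gradient and communication sliding \cite{sliding,lanleezhou}, with momentum in the primal-dual form of \cite{lanzhou,pds}. Growing primal-dual step sizes go back to \cite{cp}, and inexact versions of that method are studied in \cite{rasch}. Imperfect mixing is handled by error feedback, as in \cite{adom}. The lower bound builds on the constructions of \cite{ny,arjevani,scaman18,dgn}.

Section \ref{sec:pre} collects preliminaries and Section \ref{sec:form} states the problem. The algorithm, its analysis and the lower bound are in Section \ref{sec:main}. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

We write $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Graph Theory}

A network of $N$ agents is a directed graph, possibly changing from round to round. In one round, every agent may send a message to its out-neighbors. The network has diameter at most $\tau$ if information can always travel from any agent to any other within $\tau$ rounds.

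Bold letters denote elements $\bx=\mathrm{col}(x_1,\dots,x_N)$ of $\HH=(\R^d)^N$, whose $i$th block is held by agent $i$. We equip $\HH$ with the inner product $\ip{\bx}{\by}=\frac1N\sum_i x_i^\top y_i$ and its norm. The orthogonal projection $J$ replaces every block by the mean of the blocks. We set $P=I-J$ and $\HH_0=P\HH$.

\begin{defn}\label{def:mix}
A mixing step is a map $W\colon\HH\to\HH_0$ such that $\|W\bx-P\bx\|\le\frac18\|P\bx\|$ for all $\bx$.
\end{defn}

Mixing steps have three standard realizations.
\begin{itemize}
\item[1)] On any network of diameter at most $\tau$, flooding computes $W=P$ in $\tau$ rounds.
\item[2)] On a fixed connected undirected graph, let $\chi$ be the ratio of the largest to the smallest positive Laplacian eigenvalue. A Chebyshev polynomial of the Laplacian gives a mixing step in $O(\sqrt\chi)$ gossip rounds \cite{scaman17}.
\item[3)] Suppose each round applies a gossip matrix $G\colon\HH\to\HH_0$ with $GJ=0$ and $\|G\bx-\bx\|^2\le(1-1/\chi)\|\bx\|^2$ on $\HH_0$, as in \cite{adom}. The matrices may vary in time and need not be symmetric. Then $I-\prod(I-G)$, taken over $\lceil\chi\ln 64\rceil$ rounds, is a mixing step.
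\end{itemize}

\subsection{Convex Analysis}

Let $F$ be a finite convex function on a Euclidean space. A vector $g$ is an $\e$-subgradient at $x$, written $g\in\partial_\e F(x)$, if $F(u)\ge F(x)+\ip{g}{u-x}-\e$ for all $u$.

\begin{defn}
For $L>0$ and $M\ge0$, the function $F$ is $(L,M)$-regular if $\|s-s'\|\le L\|x-x'\|+M$ whenever $s\in\partial F(x)$ and $s'\in\partial F(x')$.
\end{defn}

The case $M=0$ is $L$-smoothness. The sum of an $L$-smooth and an $M/2$-Lipschitz convex function is $(L,M)$-regular. Integration along a segment gives
\begin{align}\label{eq:upper}
F(u+h)\le F(u)+\ip{s}{h}+M\|h\|+\tfrac L2\|h\|^2,\qquad s\in\partial F(u).
\end{align}
The next lemma is an inexact form of the usual cocoercivity inequality.

\begin{lemma}\label{lem:slack}
Let $F$ be $(L,M)$-regular, $g\in\partial_\e F(x)$ and $s\in\partial F(u)$. Define the slack $S=F(u)-F(x)-\ip{g}{u-x}+\e\ge0$. Then
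\[
\|g-s\|\le M+\sqrt{2LS},\qquad\text{and so}\qquad \|g-s\|^2\le 4LS+2M^2.
\]
\end{lemma}
\pb The $\e$-subgradient inequality at $u+h$ and \eqref{eq:upper} give $\ip{g-s}{h}-M\|h\|-\frac L2\|h\|^2\le S$ for all $h$. The maximum of the left side is $(\|g-s\|-M)_+^2/(2L)$. \pe

\section{Problem Formulation}\label{sec:form}

The agents wish to solve
\begin{align}\label{eq:prob}
\min_{x\in\R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{align}
where $f_i$ is accessible to agent $i$ alone. Private set constraints are discussed in Remark \ref{rem:sets}.

\begin{ass}\label{ass:f}
Each $f_i\colon\R^d\to\R$ is convex and $(L,M)$-regular, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.
\end{ass}

\begin{ass}\label{ass:oracle}
When queried at $x$, the oracle of agent $i$ returns an arbitrary element of $\partial_\e f_i(x)$ and nothing else. Here $0\le\e\le(LR^2+MR)/12$.
\end{ass}

The subgradients need not be bounded, and the oracle errors may be adversarial. The restriction on $\e$ is mild, since the origin already has error at most $LR^2/2+MR$.

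An algorithm performs $K$ communication rounds and $Q$ computation steps, in an order fixed in advance. In a computation step every agent may query its oracle once. Each query, message and output of an agent is an arbitrary deterministic function of what that agent has seen. The network and the parameters $L,M,R,\e$ are known. If agent $i$ outputs $\bar x_i$, the error is
\[
\Err=\frac1N\sum_{i=1}^N f(\bar x_i)-f(x^*).
\]
Note that every output is evaluated in the global objective.

Put $F(\bx)=\frac1N\sum_i f_i(x_i)$. By Minkowski's inequality $F$ is $(L,M)$-regular on $\HH$, and by the sum rule $f$ is $(L,M)$-regular on $\R^d$. A computation step returns an element of $\partial_\e F$. Let $\bx^*=\mathrm{col}(x^*,\dots,x^*)$. By optimality there is $\bs^*\in\partial F(\bx^*)\cap\HH_0$. The Lagrangian gap
\[
D(\bx)=F(\bx)-F(\bx^*)-\ip{\bs^*}{\bx-\bx^*}
\]
is convex and nonnegative. It equals $f(x)-f(x^*)$ when all blocks of $\bx$ equal $x$.

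\section{Main Result}\label{sec:main}

Our method has $n$ outer iterations, each with one mixing step $W_k$ and $m$ computation steps. It uses the triangular step sizes
\begin{align}\label{eq:steps}
\lambda_k=\alpha\,(k_0+\min\{k,\,n-k\}),\qquad \gamma_k=36\lambda_k^2,\qquad k=1,\dots,n,
\end{align}
where $k_0=14400$ and $\alpha>0$. The numerical constants have not been optimized. Let $\Lambda=\sum_k\lambda_k$ and $\theta_k=1/\gamma_k-1/\gamma_{k+1}$ for $k<n$.

Starting from $\bz_0=\bv_0=\bt_0={\bf 0}$ and some $\bc_1\in\HH_0$, iteration $k$ reads
\begin{align}\label{alg:outer}
\begin{split}
\bv_k&=\bv_{k-1}+W_k(\bt_{k-1}+\lambda_k\bz_{k-1}-\bv_{k-1}),\\
\by_k&=\bc_k-\bv_k/\gamma_k,\\
(\bx_k,\bz_k)&=\text{result of the local loop \eqref{alg:inner}--\eqref{alg:out}},\\
\bt_k&=\bt_{k-1}+\lambda_k\bx_k,\\
\bc_{k+1}&=\bc_k-(\theta_k)_+\bv_k\qquad(k<n).
\end{split}
\end{align}
The output is $\bar\bx=\bt_n/\Lambda$. Here $\by_k$ is the dual variable and $\bv_k$ tracks the accumulated disagreement $P\bt_k$. The anchor $\bc_k$ is a running average of the dual variables while the step sizes grow, and it is frozen afterwards. All three belong to $\HH_0$.

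The computation steps are numbered $j=1,\dots,q$ with $q=nm$. Iteration $k$ uses the indices $I_k=\{(k-1)m+1,\dots,km\}$. Fix a momentum switch $\omega\in\{0,1\}$, and for $j\in I_k$ set
\[
a_j=\lambda_k/m,\qquad b_j=8\omega La_{j-1}^2,
\]
with $a_0=0$, $\bd_0={\bf 0}$ and $\bu_0=\bz_0$. Let $\bw_j^-=\bz_{k-1}$ for the first index in $I_k$, and $\bw_j^-=\bw_{j-1}$ for the others. The local loop is
\begin{align}\label{alg:inner}
\begin{split}
\bu_j&=\frac{b_j\bu_{j-1}+a_j\bw_j^-+a_{j-1}\bd_{j-1}}{a_j+b_j},\qquad \bg_j\in\partial_\e F(\bu_j),\\
\bw_j&=\frac{m\bw_j^-+\bz_{k-1}-\lambda_k(\bg_j-\by_k)}{m+1},\qquad \bd_j=\bw_j-\bw_j^-.
\end{split}
\end{align}
It needs no communication and returns
\begin{align}\label{alg:out}
\bx_k=\frac1m\sum_{j\in I_k}\bw_j,\qquad \bz_k=\frac{\bx_k+\bw_{km}}2.
\end{align}

We always require
\begin{align}\label{eq:alpha}
\alpha\le\frac1{20k_0L},\qquad\text{and, if $\omega=0$, also}\qquad \alpha\le\frac{m}{80k_0nL}.
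\end{align}
The following facts are immediate from \eqref{eq:steps} and \eqref{eq:alpha}:
\begin{align}\label{eq:facts}
|\lambda_{k+1}-\lambda_k|\le\alpha,\quad \alpha k_0\le\lambda_k\le2k_0\alpha n,\quad
\tfrac23\le\frac{\lambda_{k+1}^2}{\lambda_k^2}\le\tfrac32,\quad
\lambda_1,\lambda_n\le\frac1{16L},\quad \Lambda\ge\frac{\alpha n^2}4.
\end{align}
Moreover, $a_j\le1/(40L)$ when $\omega=0$.

The initial anchor is required to satisfy
\begin{align}\label{eq:init}
\|\bc_1-\bs^*\|\le4(LR+M).
\end{align}
To obtain it, query $\bg_0\in\partial_\e F(\bz_0)$. Lemma \ref{lem:slack} with $u=x$, regularity and Assumption \ref{ass:oracle} give
\[
\|P\bg_0-\bs^*\|\le\|\bg_0-\bs^*\|\le(M+\sqrt{2L\e})+(LR+M)\le3(LR+M).
\]
So $\bc_1=P\bg_0$ will do. Under gossip, one starts from $\bc={\bf 0}$ and repeats $\bc\leftarrow\bc+W(\bg_0-\bc)$. Each repetition divides $\|\bc-P\bg_0\|$ by at least $8$. This one-time warm-up gives \eqref{eq:init} after $\lceil\log_8(3+\|\bs^*\|/(LR+M))\rceil$ mixing steps.

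The analysis uses the following quantities:
\begin{align*}
\bh_j&=\bg_j-\bs^*, &
S_j&=\ip{\bh_j}{\bu_j-\bx^*}-D(\bu_j)+\e,\\
V_k&=\|\bz_k-\bx_k\|^2+\tfrac12\|\bx_k-\bz_{k-1}\|^2, &
\Gamma&=\textstyle\sum_k\lambda_k\ip{\by_k-\bs^*}{\bx_k-\bx^*}.
\end{align*}
We put $V=\sum_kV_k$ and $S=\sum_ja_jS_j$. The number $S_j$ is the slack of $\bg_j$ at $\bx^*$. Hence $S_j\ge0$, and Lemma \ref{lem:slack} gives
\begin{align}\label{eq:h}
\|\bh_j\|^2\le4LS_j+2M^2.
\end{align}

The first key lemma describes the local loops, for any choice of the dual variables.

\begin{lemma}\label{lem:primal}
Suppose Assumptions \ref{ass:f}--\ref{ass:oracle} and \eqref{eq:alpha} hold. Let $\bar\bu=(\bt_n-a_q\bd_q)/\Lambda$. Then
\[
\Lambda\big(D(\bar\bu)-\e\big)+\tfrac12S+V+\tfrac14\|\bd_q\|^2\le R^2+\Gamma+(10M^2+16\omega L\e)\sum_ja_j^2.
\]
\end{lemma}
\pb We bound $Z=\sum_ja_j\ip{\bh_j}{\bw_j-\bx^*}$ from above and from below.

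For $j\in I_k$, the update of $\bw_j$ is equivalent to
\begin{align}\label{eq:implicit}
a_j(\bg_j-\by_k)=-\bd_j-(\bw_j-\bz_{k-1})/m.
\end{align}
Consequently,
\begin{align*}
a_j\ip{\bg_j-\by_k}{\bw_j-\bx^*}={}&\tfrac12\big(\|\bw_j^--\bx^*\|^2-\|\bw_j-\bx^*\|^2-\|\bd_j\|^2\big)\\
&+\tfrac1{2m}\big(\|\bz_{k-1}-\bx^*\|^2-\|\bw_j-\bx^*\|^2-\|\bw_j-\bz_{k-1}\|^2\big).
\end{align*}
Sum over $I_k$, apply Jensen's inequality to the second line, and use
\[
\tfrac12\|\bw_{km}-\bx^*\|^2+\tfrac12\|\bx_k-\bx^*\|^2=\|\bz_k-\bx^*\|^2+\|\bz_k-\bx_k\|^2.
\]
The sum is then at most $\|\bz_{k-1}-\bx^*\|^2-\|\bz_k-\bx^*\|^2-V_k-\frac12\sum_{j\in I_k}\|\bd_j\|^2$. Summing over $k$ gives
\begin{align}\label{eq:Zup}
Z\le R^2+\Gamma-V-\tfrac12\sum_j\|\bd_j\|^2.
\end{align}

For the other direction, let $S_j'=\ip{\bh_j}{\bu_j-\bu_{j-1}}-D(\bu_j)+D(\bu_{j-1})+\e\ge0$ be the slack of $\bg_j$ at $\bu_{j-1}$. The definition of $\bu_j$ says that
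\begin{align}\label{eq:u}
a_j\bw_j=a_j\bu_j+b_j(\bu_j-\bu_{j-1})+a_j\bd_j-a_{j-1}\bd_{j-1}.
\end{align}
Set $b_{q+1}=0$, $\bh_{q+1}={\bf 0}$ and $\pi_j=a_j+b_j-b_{j+1}$, and recall that $b_1=0$. Inserting \eqref{eq:u} into $Z$ and summing by parts yields
\begin{align}\label{eq:Zid}
Z=\sum_j\pi_jD(\bu_j)-\Lambda\e+S+\sum_jb_j(S_j'-\e)+\sum_ja_j\ip{\bh_j-\bh_{j+1}}{\bd_j}.
\end{align}
Since $a_j-a_{j-1}\le\lambda_1\le1/(16L)$, we have $b_{j+1}-b_j\le16La_j(a_j-a_{j-1})_+\le a_j$. Thus $\pi_j\ge0$. Also $\sum_j\pi_j=\Lambda$, and summing \eqref{eq:u} gives $\sum_j\pi_j\bu_j=\Lambda\bar\bu$. So the first sum in \eqref{eq:Zid} is at least $\Lambda D(\bar\bu)$.

The last sum in \eqref{eq:Zid} is at least $-\frac14\sum_j\|\bd_j\|^2-\sum_ja_j^2\|\bh_{j+1}-\bh_j\|^2$. We claim that
\begin{align}\label{eq:claim}
\sum_ja_j^2\|\bh_{j+1}-\bh_j\|^2\le\tfrac12S+\sum_jb_j(S_j'+\e)+10M^2\sum_ja_j^2.
\end{align}
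If $\omega=0$, the left side is at most $5\sum_ja_j^2\|\bh_j\|^2$ by \eqref{eq:facts}. The claim then follows from \eqref{eq:h} and $a_j\le1/(40L)$. If $\omega=1$ and $j<q$, we use Lemma \ref{lem:slack} to compare both $\bg_{j+1}$ and $\bg_j$ with one element of $\partial F(\bu_j)$. Their slacks at $\bu_j$ are $S'_{j+1}$ and $\e$, so
\[
a_j^2\|\bh_{j+1}-\bh_j\|^2\le a_j^2\big(8L(S'_{j+1}+\e)+8M^2\big)=b_{j+1}(S'_{j+1}+\e)+8M^2a_j^2.
\]
For $j=q$, \eqref{eq:h} and $a_q\le1/(16L)$ give $a_q^2\|\bh_q\|^2\le\frac14a_qS_q+2M^2a_q^2$. This proves \eqref{eq:claim}.

Since $\sum_jb_j\le8\omega L\sum_ja_j^2$, we obtain
\[
Z\ge\Lambda\big(D(\bar\bu)-\e\big)+\tfrac12S-\tfrac14\sum_j\|\bd_j\|^2-(10M^2+16\omega L\e)\sum_ja_j^2.
\]
Together with \eqref{eq:Zup}, this proves the lemma. \pe

The second key lemma shows that the spare terms $\frac12S+V$ pay for the coupling $\Gamma$. It also leaves a large penalty on the final disagreement. No further multiple of $\e$ is spent.

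\begin{lemma}\label{lem:dual}
Under the conditions of Lemma \ref{lem:primal},
\[
\Gamma\le\tfrac12S+V-\frac{\|P\bt_n\|^2}{144\lambda_n^2}+144\lambda_1^2\|\bc_1-\bs^*\|^2+1200\,\alpha M^2\Lambda.
\]
\end{lemma}
\pb Let $\bp_k=P\bt_k$, so that $\bp_k-\bp_{k-1}=\lambda_kP\bx_k$. Define the tracking error $\br_k=(\bp_k-\bv_k)/\lambda_k$, with $\br_0={\bf 0}$. Put $U=\sum_k\|P\bx_k\|^2$ and $E=\sum_k\|\br_k\|^2$.

\emph{Step 1: tracking.} By \eqref{alg:outer},
\[
\bp_k-\bv_k=(P-W_k)(\bt_{k-1}+\lambda_k\bz_{k-1}-\bv_{k-1})+\lambda_kP(\bx_k-\bz_{k-1}).
\]
Definition \ref{def:mix} and \eqref{eq:facts} imply
$\|\br_k\|\le\frac14\|\br_{k-1}\|+\frac18\|P\bx_k\|+\frac98\|\bx_k-\bz_{k-1}\|$.
Taking Euclidean norms over $k$ gives $\frac34\sqrt E\le\frac18\sqrt U+\frac98\sqrt{2V}$. Hence
\begin{align}\label{eq:E}
E\le U/18+9V.
\end{align}

\emph{Step 2: summation by parts.} As $\by_k-\bs^*\in\HH_0$, we have $\Gamma=\sum_k\ip{\by_k-\bs^*}{\bp_k-\bp_{k-1}}$. Substitute $\by_k=\bc_k-\bp_k/\gamma_k+\lambda_k\br_k/\gamma_k$ and sum by parts to get
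\begin{align}\label{eq:Gamma}
\Gamma=\ip{\bc_n-\bs^*}{\bp_n}-\frac{\|\bp_n\|^2}{2\gamma_n}-\frac U{72}+\frac1{36}\sum_k\ip{\br_k}{P\bx_k}+\sum_{k<n}B_k,
\end{align}
where $B_k=(\theta_k)_+\ip{\bv_k}{\bp_k}-\frac12\theta_k\|\bp_k\|^2$. With $l=\lceil n/2\rceil$, we have $\theta_k\ge0$ for $k<l$ and $\theta_k\le0$ for $k\ge l$. In particular, $\bc_k=\bc_n$ for $k\ge l$.

For $k<l$ we have $B_k\le\frac12\theta_k\|\bv_k\|^2$ and $\gamma_{k+1}\bc_{k+1}=\gamma_k\bc_k+(\gamma_{k+1}-\gamma_k)\by_k$. Expanding the squared norm of this convex combination gives
\[
\gamma_{k+1}\|\bc_{k+1}-\bs^*\|^2+\theta_k\|\bv_k\|^2=\gamma_k\|\bc_k-\bs^*\|^2+(\gamma_{k+1}-\gamma_k)\|\by_k-\bs^*\|^2.
\]
Therefore
\begin{align}\label{eq:rise}
\gamma_l\|\bc_n-\bs^*\|^2+\sum_{k<l}\theta_k\|\bv_k\|^2=\gamma_1\|\bc_1-\bs^*\|^2+\sum_{k<l}(\gamma_{k+1}-\gamma_k)\|\by_k-\bs^*\|^2.
\end{align}

For $k\ge l$ we use $\bp_k=\bv_k+\lambda_k\br_k$, $\bv_k=\gamma_k(\bc_n-\by_k)$ and $\gamma_k\le\frac32\gamma_{k+1}$. They give
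\begin{align}\label{eq:fall}
B_k\le|\theta_k|\big(\|\bv_k\|^2+\lambda_k^2\|\br_k\|^2\big)
\le3(\gamma_k-\gamma_{k+1})\big(\|\by_k-\bs^*\|^2+\|\bc_n-\bs^*\|^2\big)+\frac{\|\br_k\|^2}{36}.
\end{align}

In \eqref{eq:Gamma} we also use
\[
\ip{\bc_n-\bs^*}{\bp_n}\le\gamma_n\|\bc_n-\bs^*\|^2+\frac{\|\bp_n\|^2}{4\gamma_n},\qquad
\sum_k\ip{\br_k}{P\bx_k}\le\frac U4+E.
\]
After inserting \eqref{eq:fall}, the total coefficient of $\|\bc_n-\bs^*\|^2$ is at most $4\gamma_l$. Applying \eqref{eq:rise} and then \eqref{eq:E}, we obtain
\begin{align}\label{eq:GY}
\Gamma\le4Y-\frac{\|\bp_n\|^2}{4\gamma_n}-\frac U{144}+\frac E{18}\le4Y-\frac{\|\bp_n\|^2}{4\gamma_n}+\frac V2,
\end{align}
where $Y=\gamma_1\|\bc_1-\bs^*\|^2+\sum_{k<n}|\gamma_{k+1}-\gamma_k|\,\|\by_k-\bs^*\|^2$.

\emph{Step 3: the slacks control the dual error.} Let $\bar\bg_k=\frac1m\sum_{j\in I_k}\bg_j$. Summing \eqref{eq:implicit} over $I_k$ gives $\lambda_k(\by_k-\bar\bg_k)=2(\bz_k-\bz_{k-1})$. Moreover, $\|\bz_k-\bz_{k-1}\|^2\le3V_k$. By Jensen's inequality and \eqref{eq:h},
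\[
\lambda_k\|\by_k-\bs^*\|^2\le2\lambda_k\|\bar\bg_k-\bs^*\|^2+\frac{24V_k}{\lambda_k}
\le8L\sum_{j\in I_k}a_jS_j+4M^2\lambda_k+\frac{24V_k}{\alpha k_0}.
\]
Since $|\gamma_{k+1}-\gamma_k|\le36\alpha(2\lambda_k+\alpha)\le75\alpha\lambda_k$, it follows that
\[
4Y\le144\lambda_1^2\|\bc_1-\bs^*\|^2+2400\,\alpha LS+1200\,\alpha M^2\Lambda+\frac{7200}{k_0}V.
\]
Here $2400\,\alpha L\le\frac12$ and $7200/k_0=\frac12$. Substitution into \eqref{eq:GY} completes the proof. \pe

We can now prove the upper bound.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:f}--\ref{ass:oracle} and \eqref{eq:init} hold, and let $n,m\ge1$. Take $\omega=0$ if $nm\,\e\ge LR^2$, and $\omega=1$ otherwise. Let $\alpha$ be the largest number satisfying \eqref{eq:alpha} and
\begin{align}\label{eq:alpha2}
\alpha nM\le R,\qquad \alpha^2n^3(M^2+\omega L\e)\le mR^2.
\end{align}
Then, for any mixing steps $W_1,\dots,W_n$, algorithm \eqref{alg:outer}--\eqref{alg:out} satisfies
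\[
\Err\le\e+C\bigg(\frac{LR^2}{n^2}+\frac{MR}n+\frac{MR}{\sqrt{nm}}+\min\bigg\{\frac{LR^2}{nm},\,R\sqrt{\frac{L\e}{nm}}\bigg\}\bigg).
\]
\end{theorem}
\pb Put $\rho=(\|P\bt_n\|+\lambda_n\|\bd_q\|)/\Lambda$ and $\beta=\Lambda/(288\lambda_n^2)$. Adding Lemmas \ref{lem:primal} and \ref{lem:dual} and dividing by $\Lambda$ gives
\begin{align}\label{eq:master}
D(\bar\bu)+\beta\rho^2\le\e+\Xi,
\end{align}
where
\[
\Xi=\frac{R^2+144\lambda_1^2\|\bc_1-\bs^*\|^2}{\Lambda}+1200\,\alpha M^2+(10M^2+16\omega L\e)\max_ja_j.
\]

It remains to pass from $D(\bar\bu)$ to $\Err$. By the definition of $\rho$, we have $\|P\bar\bx\|\le\rho$ and $\|J\bar\bx-\bar\bu\|\le\rho$. Apply \eqref{eq:upper} to $f$ at the mean of the outputs and average over the agents. The linear terms cancel, so
\[
\Err\le D(J\bar\bx)+M\rho+\tfrac L2\rho^2.
\]
Let $\bs\in\partial F(\bar\bu)$. The exact subgradient $\bs^*$ has slack $D(\bar\bu)$ at $\bar\bu$, so Lemma \ref{lem:slack} gives $\|\bs-\bs^*\|\le M+\sqrt{2LD(\bar\bu)}$. Applying \eqref{eq:upper} to $F$ at $\bar\bu$ and using \eqref{eq:master}, we get
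\begin{align*}
\Err&\le D(\bar\bu)+\Big(3M+\sqrt{2L(\e+\Xi)}\Big)\rho+L\rho^2\\
&\le\e+\Xi+\frac{\big(3M+\sqrt{2L(\e+\Xi)}\big)^2}{4\beta}+\frac{L(\e+\Xi)}\beta
\le\e+\Xi+\frac{5M^2+2L(\e+\Xi)}\beta.
\end{align*}

Now $\lambda_1,\lambda_n\le C\alpha$, $1/\beta\le C\alpha/n^2$, $\max_ja_j\le C\alpha n/m$, $\alpha L\le1$ and $L\e\le(LR+M)^2$. With \eqref{eq:facts} and \eqref{eq:init}, these give
\[
\Err-\e\le C\bigg(\frac{R^2}{\alpha n^2}+\alpha M^2+\frac{\alpha n(M^2+\omega L\e)}m\bigg)\le\frac{3CR^2}{\alpha n^2},
\]
where the last step is \eqref{eq:alpha2}. By the maximality of $\alpha$,
\[
\frac{R^2}{\alpha n^2}=\max\bigg\{\frac{20k_0LR^2}{n^2},\ \frac{MR}n,\ R\sqrt{\frac{M^2+\omega L\e}{nm}},\ (1-\omega)\frac{80k_0LR^2}{nm}\bigg\}.
\]
This holds for either value of $\omega$. The stated choice selects the smaller term of the minimum in the theorem. \pe

\begin{remark}
For smooth objectives one may always take $\omega=0$, $m=4n$ and $\alpha=1/(20k_0L)$. These parameters depend on neither $\e$ nor $R$, and the proof gives $\Err\le\e+CLR^2/n^2$. If the agents have different accuracies $\e_i$, the proof holds with $\e$ equal to their mean. It also holds for any starting point $\bz_0\in\HH$ with $\|\bz_0-\bx^*\|\le R$.
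\end{remark}

We next show that no term can be improved. Write
\[
\Psi_\tau(K,Q)=\frac{LR^2\tau^2}{K^2}+\frac{MR\tau}K+\frac{LR^2}{Q^2}+\frac{MR}{\sqrt Q}+\min\bigg\{\frac{LR^2}Q,\,R\sqrt{\frac{L\e}Q}\bigg\}.
\]

\begin{theorem}\label{thm:lower}
Let $0\le\e\le(LR^2+MR)/12$. Suppose the network contains two disjoint groups of at least $N/3$ agents each, and information needs at least $\tau$ rounds to travel from either group to the other. Let $K\ge\tau\ge1$, $Q\ge1$ and $d\ge K+3+(N+1)(Q+1)$. Then, for every algorithm, there are functions and oracles satisfying Assumptions \ref{ass:f}--\ref{ass:oracle} on which
\[
\Err\ge\e+c\,\Psi_\tau(K,Q).
\]
\end{theorem}
\pb It suffices to obtain each term of $\Psi_\tau$ on some instance, on top of the full $\e$.

\emph{Step 1: an undetectable shift.} Let $\e_0\in[0,\e]$. We construct convex functions $\phi_+,\phi_-$ on $\R$ and a map $\vartheta$ with three properties: each $\phi_\pm$ attains its minimum $0$ in $[-R/\sqrt2,R/\sqrt2]$; $\phi_++\phi_-\ge2\e_0$; and $\vartheta(\xi)$ is an $\e_0$-subgradient of both functions at every $\xi$.

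If $LR\ge M$, then $\e_0\le LR^2/6$. We take
\[
\phi_\pm(\xi)=\tfrac L2(\xi\mp r_0)^2,\qquad r_0=\sqrt{2\e_0/L},\qquad \vartheta(\xi)=L\xi.
\]
The third property holds because $(\vartheta-\phi_\pm')^2/(2L)=\e_0$.

If $LR<M$, then $\e_0\le MR/6$. With $M'=M/4$ we take
\[
\phi_\pm(\xi)=M'|\xi\mp r_0|,\qquad r_0=\e_0/M',\qquad \vartheta(\xi)=\frac{M'\xi}{|\xi|+r_0},\quad\vartheta(0)=0.
\]
Since $|\vartheta|\le M'$, the third property amounts to $M'|\xi\mp r_0|-\vartheta(\xi)(\xi\mp r_0)\le M'r_0$. By symmetry, let $\xi\ge0$. For $\phi_-$ equality holds. For $\phi_+$ the left side is $M'r_0(\xi-r_0)/(\xi+r_0)$ if $\xi>r_0$, and $M'(r_0^2+r_0\xi-2\xi^2)/(\xi+r_0)$ if $\xi<r_0$. Both are at most $M'r_0$. In both cases the first two properties are clear.

For an integer $T$ specified below, let $r=R/\sqrt{2T}$. Given orthonormal vectors $e_0,\dots,e_T$, write $\xi_t=e_t^\top x$. All our instances have the form
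\[
f_i(x)=\phi_\pm(\xi_0)+h_i(\xi_1,\dots,\xi_T).
\]
Each $h_i$ will be the sum of an $L$-smooth and an $M/4$-Lipschitz convex function, and the $h_i$ will have a common minimizer of norm $R/\sqrt2$. So Assumption \ref{ass:f} holds. The oracle returns $\vartheta(\xi_0)e_0$ plus an $(\e-\e_0)$-subgradient of $h_i$, so Assumption \ref{ass:oracle} holds. The sign $\pm$ has no influence on the run. Hence, with $h=\frac1N\sum_ih_i$, one of the two signs gives
\begin{align}\label{eq:add}
\Err\ge\e_0+\min_ih(\bar x_i)-\min h.
\end{align}
We fix $e_0$ in advance and choose the other vectors during the run. The assumption on $d$ leaves room for all these choices.

\emph{Step 2: the communication terms.} Take $\e_0=\e$ and $T=\lfloor K/\tau\rfloor+2$. Let $\psi(\xi)=\frac L4\xi^2+\frac{M}{4\sqrt T}|\xi|$ and define the links
\[
\ell_1=\psi(r-\xi_1),\qquad \ell_t=\psi(\xi_{t-1}-\xi_t)\quad(2\le t\le T).
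\]
In the first group $h_i$ is the sum of the odd links, and in the second it is the sum of the even links. The remaining agents have $h_i=0$. Links of equal parity involve disjoint coordinates, so $h_i$ has the required form. All links vanish at $\xi_1=\dots=\xi_T=r$. The oracle for $h_i$ is exact and uses the subgradient $0$ of $\psi$ at $0$.

For $t=1,\dots,T-1$, let epoch $t$ consist of the queries made when the number of completed rounds lies in $[(t-1)\tau,\,t\tau)$. Within an epoch, answers given to one group cannot influence the queries of the other. Suppose $e_1,\dots,e_{t-1}$ and the earlier epochs have been determined. We determine epoch $t$ as follows.
\begin{itemize}
\item[a)] Run the group that does not own $\ell_t$, answering as if $\xi_t=\dots=\xi_T=0$. These answers involve only $e_0,\dots,e_{t-1}$.
\item[b)] Choose $e_t$ orthogonal to the previous vectors, to these queries and to the queries of all earlier epochs.
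\item[c)] Run the other group, answering as if $\xi_{t+1}=\dots=\xi_T=0$. These answers involve only $e_0,\dots,e_t$.
\end{itemize}
Finally, choose $e_T$ orthogonal to the previous vectors, all queries and all outputs. Every coordinate presumed to be zero is then zero, so we have described the true run on the resulting instance. Each output has $\xi_T=0$. By Jensen's inequality it satisfies
\begin{align}\label{eq:chain}
\sum_t\ell_t\ge T\psi(r/T)=\frac{LR^2}{8T^2}+\frac{MR}{4\sqrt2\,T}.
\end{align}
Since $h\ge\frac13\sum_t\ell_t$, $\min h=0$ and $T\le3K/\tau$, inequality \eqref{eq:add} gives the first two terms of $\Psi_\tau$.

\emph{Step 3: the computation terms.} Now take $T=Q+1$ and $h_i=h$ for all $i$. Once the queries of computation step $t$ are known, we choose $e_t$ orthogonal to them, to all earlier queries and to the previous vectors. We choose $e_T$ as before. This determines a true run provided that the answer at any point with $\xi_t=\dots=\xi_T=0$ involves only $e_0,\dots,e_t$. The following three instances have this property.

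First, let $\e_0=\e$ and $h=\frac12\sum_t\ell_t$ with the exact oracle above. Then \eqref{eq:add} and \eqref{eq:chain} give $\Err\ge\e+LR^2/(16T^2)$.

Second, let $H=\sigma\max\{-r,\xi_1,\dots,\xi_T\}$ for some $\sigma\ge0$. Its oracle returns $0$ if the maximum is $-r$, and otherwise $\sigma e_t$ for the smallest maximizing index $t$. We have $\min H=-\sigma r$, attained at $\xi_1=\dots=\xi_T=-r$, while $H\ge0$ at the outputs. With $h=H$, $\sigma=M/4$ and $\e_0=\e$, we get $\Err\ge\e+MR/(4\sqrt{2T})$.

Third, take $\sigma=\min\{Lr/2,\sqrt{2L\e}\}$ and let $h(x)=\min_u\{H(u)+\frac L2\|u-x\|^2\}$ be the Moreau envelope of $H$. It is $L$-smooth, has the same minimum and minimizers as $H$, and satisfies $H-\sigma^2/(2L)\le h\le H$. Thus the oracle of $H$ returns $\sigma^2/(2L)$-subgradients of $h$. We use this oracle with $\e_0=\e-\sigma^2/(2L)$. Then \eqref{eq:add} gives
\[
\Err\ge\e+\sigma r-\frac{\sigma^2}L\ge\e+\frac{\sigma r}2=\e+\min\bigg\{\frac{LR^2}{8T},\,\frac R2\sqrt{\frac{L\e}T}\bigg\}.
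\]
Since $T\le2Q$, these are the last three terms of $\Psi_\tau$. \pe

For a given network and dimension, consider the smallest worst-case error that an algorithm can achieve under Assumptions \ref{ass:f}--\ref{ass:oracle}. Let $\mathcal E_\tau(K,Q)$ be its supremum over all dimensions and all networks of diameter at most $\tau$. The two theorems determine this quantity.

\begin{theorem}\label{thm:minimax}
For all integers $\tau\ge1$, $K\ge2\tau$ and $Q\ge2$,
\[
\e+c\,\Psi_\tau(K,Q)\le\mathcal E_\tau(K,Q)\le\e+C\,\Psi_\tau(K,Q).
\]
\end{theorem}
\pb For the upper bound, use $\bc_1=P\bg_0$ and $W_k=P$ in Theorem \ref{thm:upper}, with
\[
n=\min\{\lfloor K/\tau\rfloor-1,\,Q-1\},\qquad m=\lfloor(Q-1)/n\rfloor.
\]
This takes $(n+1)\tau\le K$ rounds and $nm+1\le Q$ steps. The bound follows from $n\ge\min\{K/(3\tau),Q/2\}$ and $nm\ge Q/4$.

For the lower bound, take the path with $N=\tau+1$ nodes. Its first and last $\lceil N/3\rceil$ nodes form disjoint groups at distance at least $\tau/3$, so Theorem \ref{thm:lower} applies. \pe

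\begin{remark}
Under gossip, Theorem \ref{thm:upper} gives the error $\e+C\Psi_\tau(K,Q)$ with $\tau=\sqrt\chi$ on fixed graphs and $\tau=\chi$ on time-varying graphs, not counting the warm-up for \eqref{eq:init}. Both bounds are optimal in the worst case over networks. Indeed, a path has $\chi=\Theta(N^2)$, and the sequence of star graphs in \cite{adom} has $\chi=N$ and keeps two groups of size $N/3$ at least $N/3$ rounds apart. The instances of Theorem \ref{thm:lower} admit $\bs^*={\bf 0}$ and need no warm-up.
\end{remark}

For smooth objectives and $0<\eta\le cLR^2$, Theorem \ref{thm:minimax} says that the budgets
\begin{align}\label{eq:budget}
K=\Theta\bigg(\tau\sqrt{\frac{LR^2}\eta}\bigg),\qquad
Q=\Theta\bigg(\sqrt{\frac{LR^2}\eta}+\frac{LR^2}\eta\min\Big\{1,\frac\e\eta\Big\}\bigg)
\end{align}
are each necessary, and together sufficient, for $\Err\le\e+\eta$. Sufficiency holds for all $\eta\le LR^2$. Restarting extends it to strongly convex problems, where the standard bound for the fast gradient method levels off at order $\e\sqrt{L/\mu}$ \cite{dgn-strong}.

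\begin{corollary}
Suppose Assumptions \ref{ass:f}--\ref{ass:oracle} hold with $M=0$, the average $f$ is $\mu$-strongly convex, and the diameter is at most $\tau$. Let $\eta>0$, $\kappa=L/\mu$ and $\nu=\ln(2+\mu R^2/(\e+\eta))$. Then $\Err\le\e+\eta$ can be achieved with
\[
K=O\Big(\tau\sqrt\kappa\,\big(\nu+\sqrt{\e/\eta}\big)\Big),\qquad Q=O\big(\sqrt\kappa\,\nu+\kappa\e/\eta\big).
\]
\end{corollary}
\pb Strong convexity gives $\frac\mu2\|\bar\bx-\bx^*\|^2\le\Err$. While $\mu R^2\ge24(\e+\eta)$, run the method with target $\e+\mu R^2/8\le\mu R^2/6$. Then restart from $\bar\bx$ with $R^2$ halved. By \eqref{eq:budget}, such a run costs $O(\tau\sqrt\kappa)$ rounds and $O(\sqrt\kappa+\kappa\e/(\mu R^2))$ steps. There are $O(\nu)$ runs, and the terms $\kappa\e/(\mu R^2)$ form a geometric series with sum $O(\kappa\e/\eta)$.

A last run with $R^2=24(\e+\eta)/\mu$ and target $\e+\eta$ costs $O(\tau\sqrt{\kappa(1+\e/\eta)})$ rounds and $O(\sqrt\kappa+\kappa\e/\eta)$ steps. The condition $\e\le LR^2/12$ holds in every run. \pe

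\begin{remark}\label{rem:sets}
Suppose agent $i$ also has a closed convex set $X_i$, and $\bigcap_iX_i$ has nonempty interior as in \cite{zhutang}. At a constrained minimizer $x^*$ there are $s_i\in\partial f_i(x^*)$ and normal vectors $n_i$ of $X_i$ with $\sum_i(s_i+n_i)=0$. Let $B>0$ satisfy $B\ge2\max_i\|n_i\|$, and put $\varphi(x)=\frac1N\sum_i\mathrm{dist}(x,X_i)$. Then $f(x)-f(x^*)\ge-\frac B2\varphi(x)$, so $x^*$ minimizes $f+B\varphi$.

The functions $f_i+B\,\mathrm{dist}(\cdot,X_i)$ are $(L,M+2B)$-regular, and their oracles cost one extra projection per call. Our method therefore gives $\Err\le\e+C\Psi_\tau$ and $\frac1N\sum_i\varphi(\bar x_i)\le2(\e+C\Psi_\tau)/B$, with $M+2B$ in place of $M$. We do not claim that these constrained bounds are optimal.
\end{remark}

\section{Example}\label{sec:ex}

This example is analytic; no numerical experiments are reported. Let
\[
f_i(x)=\max_{u\in U_i}\{u^\top A_ix-\psi_i(u)\},
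\]
where $U_i$ is compact and convex and $\psi_i$ is continuous and $1$-strongly convex. Such objectives arise as duals of resource allocation problems. They are $L$-smooth with $L=\max_i\|A_i\|^2$. If $u$ is an $\e$-maximizer at $x$, then for every $x'$
\[
f_i(x')\ge u^\top A_ix'-\psi_i(u)\ge f_i(x)+(A_i^\top u)^\top(x'-x)-\e,
\]
so $A_i^\top u\in\partial_\e f_i(x)$.

Suppose a minimizer lies within distance $R$, the inner solvers have fixed accuracy $\e$, and $\Omega=LR^2/\e$ is large. The table compares guarantees, with rounds and steps given up to constants. The first two rows use the bounds of \cite{dgn} with one network average per step.

\begin{center}
\begin{tabular}{lccc}
\hline
Method & Error & Rounds & Computation steps\\
\hline
Gradient method & $O(\e)$ & $\tau\Omega$ & $\Omega$\\
Fast gradient method, best stopping time & $O(\Omega^{1/3}\e)$ & $\tau\Omega^{1/3}$ & $\Omega^{1/3}$\\
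Algorithm \eqref{alg:outer}--\eqref{alg:out} & $2\e$ & $\tau\Omega^{1/2}$ & $\Omega$\\
Lower bound over the whole class & $2\e$ & $\tau\Omega^{1/2}$ & $\Omega$\\
\hline
\end{tabular}
\end{center}

The order $\tau\Omega^{1/2}$ is needed to reach error $2\e$ even with exact gradients. The last row also shows that local loops are essential. A method that reaches this error on the whole class with $O(\Omega^{1/2})$ mixing steps must make, on average, at least a constant times $\Omega^{1/2}$ computation steps per mixing step.

\section{Conclusion}\label{sec:con}

We have determined the minimax error of distributed convex optimization with $\e$-subgradients, exactly in its limiting level and up to absolute constants in the remainder. A primal-dual method with local loops and triangular step sizes approaches the level $\e$ with the same order of communication that exact gradients need to approach zero. The constants in our analysis are large, the method needs its horizon in advance, and the lower bound concerns deterministic algorithms in high dimension. Removing these restrictions, and finding the sharp remainder under private set constraints, remain open.

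\end{document}
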